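\documentclass[12pt]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{P_{\mathrm{conv}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}

\title{Multi-stage Stochastic AC Optimal Power Flow with Storage: The Exact Order of the Duality Gap and Near-Global Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the multistage stochastic Alternating Current Optimal Power Flow (AC OPF) problem with storage loses its duality gap as the time grid is refined. This holds with arbitrary reverse flows, binding voltage limits, unbalanced phases, controllable transformers and capacitor banks, and for any dependence between stages. With $n$ storage units and $T\ge n$ stages of length $\Delta$, the worst-case gap has exact order $\Delta\sqrt{n+\ln n\,\ln T}$ under relatively complete recourse, whatever the scenario tree. Without recourse, the exact order is $\Delta\sqrt{T\ln n}$. On radial networks, we compute in polynomial time a non-anticipative policy and a global lower bound whose distance vanishes with $\Delta$, the network equations being met to a prescribed tolerance. Improving the leading term $\Delta\sqrt n$ of this guarantee by more than a constant factor is NP-hard. Finally, we obtain near-optimal policies without building the scenario tree, from a number of static OPF problems per stage that does not depend on $T$.
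\end{abstract}

\begin{keyword}
Optimal Power Flow, multistage stochastic optimization, energy storage, duality gap, online discrepancy
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Motivation}
Operating a feeder with batteries and solar panels is a multistage stochastic problem. Two obstacles stand in the way of solving it globally: the power flow equations are non-convex, and scenario trees grow exponentially with the number of stages.

Grangereau, van Ackooij and Gaubert \cite{GAG} formulated this problem and asked how large its relaxation gap can be. They proved that the Second-Order Cone (SOC) relaxation has no gap on single-phase radial networks with light reverse flows, and they gave an a posteriori bound for other instances. In their experiments this bound becomes infinite at high solar capacity, which is when storage is most useful. They left open the cases of unbalanced networks, controllable transformers and capacitor banks. We look for a relaxation whose gap can be bounded a priori in all these situations.

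\subsection{Optimal Power Flow Problem}
The static problem is already NP-hard on trees \cite{LGV}. Its conic relaxations are exact under conditions on the network and on the injections, usually after the voltage or line limits have been replaced by more conservative ones \cite{GLTL,Huang,Nick,LP}. Such restrictions can exclude many operating points with reverse flows \cite{Bobo}. For unbalanced networks, the a priori conditions of \cite{ZCL} are described by their authors as restrictive.

If a tolerance on the constraints is accepted, the static problem has approximation schemes on trees and on graphs of bounded treewidth \cite{BM,Dvi}. These do not carry over to our problem, because batteries at many buses link the successive copies of the network and make the treewidth unbounded.

\subsection{Contributions}
Storage sees only the time integral of the battery powers. A convex combination of operating points can therefore be imitated by a sequence of true operating points. The difficulty is that the feasible set may change arbitrarily at each stage, that decisions cannot use the future, and that the storage bounds must hold in every scenario.

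We study the relaxation obtained by pricing the storage dynamics. Let $n$ be the number of storage units, $T$ the number of stages, $\Delta$ their length and $N$ the number of nodes of the scenario tree. Fix the horizon $T\Delta$, the range of the costs and a margin of strict feasibility for the storage bounds.

\begin{enumerate}
\item For $T\ge n\ge 10$, the worst-case gap has the following exact order (Theorems \ref{th:gap} and \ref{th:sharp}).
\begin{center}
\begin{tabular}{l|c}
Setting & Gap\\ \hline
Relatively complete recourse, any tree & $\Delta\sqrt{n+\ln n\,\ln T}$\\
No recourse, at most $N$ nodes, $N\ge T^2$ & $\Delta\sqrt{n+\ln n\,\min(T,\ln N)}$\\
No recourse, any tree & $\Delta\sqrt{T\ln n}$
\end{tabular}
\end{center}
The last two lines require the displayed quantity to be small compared with the margin. The upper bounds hold for every network and every $n$ and $T$, and the gap vanishes as soon as $T/\ln(n+1)\to\infty$. The lower bounds are attained on single-phase radial networks with voltages within $5\%$ of nominal.

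\item On radial networks, unbalanced or not, the bound of the second line is achieved by a polynomial-time algorithm, up to a tolerance on the network constraints (Theorem \ref{th:radial}). The term $\Delta\sqrt n$ cannot be improved by any efficient method, unless NP-hard problems are tractable (Theorem \ref{th:hard}).

\item The scenario tree can be dispensed with. Given a simulator of the noise, a near-optimal policy is obtained from a number of static OPF problems per stage that is independent of $T$ and quasi-polynomial in $n$ (Theorem \ref{th:notree}).
\end{enumerate}

As a by-product, the gap of any stage-wise conic relaxation is bounded by its static gaps plus a vanishing term (Corollary \ref{cor:soc}).

\subsection{Related work}
To our knowledge, no vanishing a priori bound was available for this problem without conditions on the network. The Shapley--Folkman estimate of \cite{AE} grows with the number of coupling constraints. Here that number is at least the number of non-convex blocks, so the estimate is void. Imitating a relaxed control by fast switching is classical, and sum-up rounding has error $O(\Delta)$ for deterministic problems with fixed modes and data that are regular in time \cite{SBD}. Suboptimality bounds for online control of storage networks appear in \cite{Qin}, for linear flows and independent or recurrent noise.

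Our rounding relies on discrepancy theory. We use the hyperbolic cosine potential of \cite{Spencer}, the binary rounding of \cite{LSV}, and the three coupled Metropolis walks of Aden-Ali \cite{AA}. Altschuler and Tikhomirov \cite{AT} run these walks with a compactly supported density. Lemmas \ref{lem:density} and \ref{lem:sign} follow their argument with a modified density, which removes logarithmic losses. Balancing along the paths of a tree is studied in \cite{BJMSS,KRR}. The idea of guessing the decisions of an online algorithm comes from \cite{KRR}, and our hardness proof starts from \cite{CNN}.

The linear program of Section \ref{sec:radial} applies the static construction of \cite{BM} at each node. Section \ref{sec:notree} combines the Frank--Wolfe method \cite{Jaggi}, used for static non-convex aggregative problems in \cite{Bonnans}, with recursive on-demand sampling. The latter goes back to \cite{KMN} and is used for convex multistage problems in \cite{CCGZ}.

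\subsection{Outline of the paper}
Section \ref{sec:model} states the problem and its relaxation, and Section \ref{sec:restrict} restricts the storage bounds. Section \ref{sec:gap} bounds the gap. Section \ref{sec:algo} gives the two algorithms, and Section \ref{sec:disc} discusses the scope of the results. Section \ref{sec:cases} builds the worst-case networks.

\subsection{Notation}
We write $\mathbf i$ for the imaginary unit, $z^*$ for the entrywise conjugate, $\circ$ for the entrywise product and $\val(\cdot)$ for an optimal value. The constants $C_0,C_1,c_0,c_1$ and those hidden in $O(\cdot)$ are absolute.

\section{The multistage stochastic AC OPF model}\label{sec:model}

\subsection{Formulation of the problem}
The horizon $H=T\Delta$ has $T\ge2$ stages. The scenario tree has $N$ nodes, and a scenario is a path of $T$ nodes from the root to a leaf. Node $\nu$ has probability $\pi_\nu>0$ and parent $\nu^-$. We write $\nu'\preceq\nu$ if $\nu'$ lies on the path from the root to $\nu$, ends included. One decision is attached to each node, which enforces non-anticipativity.

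An operating point $y$ consists of the bus voltages $V_i$, with at most three phases, the line flows $S_{ij}$, the tap positions $\tau_{ij}$, the capacitor positions $\kappa_i$, and the device set-points, which determine the controlled injections $s_i$. At node $\nu$, with residual demands $s^d_{i,\nu}$, it satisfies
\begin{align}
(S_{ij},S_{ji})&=(V_i,V_j)\circ\big(Y_{ij}(\tau_{ij})(V_i,V_j)\big)^*,\label{eq:line}\\
s_i-s^d_{i,\nu}&=V_i\circ\big(Y_i(\kappa_i)V_i\big)^*+\sum_{j}S_{ij},\label{eq:bus}
\end{align}
where $Y_{ij}$ and $Y_i$ are admittance matrices. For an ideal transformer, \eqref{eq:line} is replaced by $V_j=\tau_{ij}V_i$ and $S_{ij}+S_{ji}=0$. The slack voltage is fixed, and voltages, flows and set-points are subject to limits that may depend on $\nu$. Let $\Y_\nu$ be the resulting set of operating points. Until Section \ref{sec:algo}, we use only that $\Y_\nu$ is non-empty and compact.

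There are $n\ge1$ storage units. We divide each state of charge by its largest possible rate of change, so that it is measured in hours. The vector of rates, efficiencies included, is then a continuous map $u_\nu:\Y_\nu\to[-1,1]^n$. The cost per unit time $c_\nu$ is continuous and has oscillation at most $M>0$. Subtracting a constant at each node, we assume $0\le c_\nu\le M$. Set
\[
\K_\nu=\{(u_\nu(y),c_\nu(y)):y\in\Y_\nu\}.
\]
For a family $w=(\bar u_\nu,\bar c_\nu)_\nu$, the states of charge and the expected cost are
\[
X_\nu(w)=X_{\rm init}+\Delta\sum_{\nu'\preceq\nu}\bar u_{\nu'},\qquad
J(w)=\Delta\sum_\nu\pi_\nu\bar c_\nu .
\]
We call $w$ a \emph{policy} if $w_\nu\in\K_\nu$ for all $\nu$, and we identify it with a choice of operating points. Given boxes $\X_\nu=\prod_i[\underline X_{i,\nu},\overline X_{i,\nu}]$, the problem is
\[
(P)\qquad \min\ J(w)\quad\text{s.t.}\quad w_\nu\in\K_\nu,\quad X_\nu(w)\in\X_\nu\quad\text{for all }\nu .
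\]
It contains the model of \cite{GAG} whenever the cost is a sum over stages of functions of the operating point, as in their case studies.

\subsection{Convex relaxation of the problem}
We call $w$ a \emph{relaxed policy} if $w_\nu\in\conv\K_\nu$ for all $\nu$. Replacing policies by relaxed policies in $(P)$ gives a convex problem $(\Pc)$. It is at least as tight as any relaxation that embeds each $\Y_\nu$ in a convex set on which $u_\nu$ is affine and $c_\nu$ is convex, such as the SOC and semidefinite relaxations.

For a price $\lambda\in\R^n$ of stored energy, let
\begin{equation}\label{eq:static}
\Gamma_\nu(\lambda)=\min_{y\in\Y_\nu}\ c_\nu(y)+\lambda\cdot u_\nu(y)
\end{equation}
be the value of the static OPF problem. Dualizing the storage dynamics gives
\[
\mathcal D(\lambda)=\Delta\sum_\nu\pi_\nu\Gamma_\nu(\lambda_\nu)
+\min_{X\in\prod_\nu\X_\nu}\sum_\nu\pi_\nu\lambda_\nu\cdot(X_{\nu^-}-X_\nu),
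\]
with $X_{\nu^-}=X_{\rm init}$ at the root. A linear function has the same minimum on $\K_\nu$ and on $\conv\K_\nu$, so the minimax theorem gives $\val(\Pc)=\sup\mathcal D$. Thus $\val(P)-\val(\Pc)$ is the duality gap of $(P)$.

\section{Restriction of the feasible set}\label{sec:restrict}

We restrict the storage bounds only. For $\mu\in\R$, we say that $w$ has \emph{margin} $\mu$ if
\[
\underline X_{i,\nu}+\mu\le X_{i,\nu}(w)\le\overline X_{i,\nu}-\mu\qquad\text{for all }i,\nu .
\]
A negative margin allows the bounds to be exceeded. We shall use two assumptions.
\begin{enumerate}
\item[\textbf{(H.Mar)}] Some relaxed policy has margin $d$, with $0<d\le H$.
\item[\textbf{(H.Rec)}] For every $\nu$ and every $X\in\X_{\nu^-}$ ($X=X_{\rm init}$ at the root), there is $y\in\Y_\nu$ with $X+\Delta u_\nu(y)\in\X_\nu$.
\end{enumerate}
These are Slater's condition and relatively complete recourse. Both hold if the boxes are constant, $X_{\rm init}$ is interior, and the network can always be operated with idle batteries, possibly by curtailing production or load. Under (H.Mar), the perturbation function of $(\Pc)$ is finite near zero, so $\mathcal D$ has a maximizer $\lambda^\star$.

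\begin{lemma}\label{lem:margin}
Let $w^0,w^1$ be relaxed policies with margins $\mu_0<\mu_1$, and let $\mu\in[\mu_0,\mu_1]$. Some relaxed policy has margin $\mu$ and cost at most $J(w^0)+MH\frac{\mu-\mu_0}{\mu_1-\mu_0}$.
\end{lemma}
\begin{proof}
Take $(1-\gamma)w^0+\gamma w^1$ with $\gamma=(\mu-\mu_0)/(\mu_1-\mu_0)$, and use $0\le J\le MH$.
\end{proof}

\section{Vanishing relaxation gap}\label{sec:gap}

We round a relaxed policy so that states of charge and accumulated costs barely move. We first treat the choice between two opposite vectors.

\subsection{Choosing signs online}
For an integer $m\ge1$ and a real $k\ge1$, put
\[
R=30\sqrt{m+k}+3\sqrt{2k\ln(2m+1)} .
\]

\begin{lemma}\label{lem:density}
There is a probability density $f\propto e^{-\Phi}$ on $\R^m$ such that, for $G\sim f$ and every $g\in[-1,1]^m$,
\[
\Prob(\|G\|_\infty>R)\le e^{-k},\qquad
\Prob\big(\Phi(G+g)+\Phi(G-g)-2\Phi(G)>1\big)\le e^{-k}.
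\]
\end{lemma}

\begin{proof}
Let $a=10\sqrt k$ and $b=30\sqrt{m+k}\ge3a$. Define $\varphi(x)=-2\ln(1-x^2/b^2)$ for $|x|\le b-a$, and extend it affinely on both sides as a $C^1$ function. Put $D(x)=\max(b-|x|,a)$. For $|x|<b-a$ we have $\varphi''(x)=2(b-x)^{-2}+2(b+x)^{-2}$, so $\varphi''\le4/D^2$ almost everywhere. Since $D$ is $1$-Lipschitz and $D\ge10$,
\[
\varphi(x+h)+\varphi(x-h)-2\varphi(x)\le\psi(x):=5/D(x)^2\qquad\text{for }|h|\le1 .
\]

Let $Q$ be the law of $m$ independent variables with density proportional to $e^{-\varphi}$. We have
\[
\int e^{-\varphi}\ge\int_{-b/2}^{b/2}\Big(1-\frac{2x^2}{b^2}\Big)dx=\frac{5b}6,\qquad
\varphi'(b-a)\ge\frac4{3a},
\]
and $e^{-\varphi}\le4D^2/b^2$ on $[a-b,b-a]$. It follows that
\[
Q(|x_1|>b-a)\le\frac{6}{5b}\cdot\frac{6a^3}{b^2}\le\frac{4a^2}{b^2}\le\frac{k}{2(m+k)},
\qquad
\E_Q\psi(x_1)\le\frac{48}{b^2}+\frac{20}{b^2}.
\]
As $1-t\ge e^{-2t}$ on $[0,1/2]$, the first estimate gives $Q(\|x\|_\infty\le b)\ge e^{-k}$. As $20k\psi\le1$ and $e^t\le1+2t$ on $[0,1]$, the second gives
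\begin{equation}\label{eq:chernoff}
Q\Big(\sum_i\psi(x_i)>\tfrac12\Big)\le\exp\Big(-10k+40k\,\frac{68m}{b^2}\Big)\le e^{-5k}.
\end{equation}

Now let $\alpha=k/\ln(2m+1)$, $\beta=(2\alpha)^{-1/2}$, and
\[
\Phi_0(x)=\alpha\ln\Big(1+\sum_{i}\big(e^{\beta(x_i-b)}+e^{\beta(-x_i-b)}\big)\Big),\qquad
\Phi(x)=\Phi_0(x)+\sum_i\varphi(x_i).
\]
The second derivative of $\Phi_0$ along $g$ is $\alpha\beta^2$ times the variance of a variable with values in $[-1,1]$, hence at most $1/2$. Moreover $\Phi_0\ge0$ everywhere and $\Phi_0\le k$ on $[-b,b]^m$. Therefore $\E_Qe^{-\Phi_0}\ge e^{-2k}$, and for every event $A$,
\[
\Prob(G\in A)\le e^{2k}\,\E_Q[e^{-\Phi_0}\mathbf 1_A].
\]
If $\|x\|_\infty>R$, then $\Phi_0(x)\ge\alpha\beta(R-b)=3k$, which proves the first claim. If the second difference of $\Phi$ at $x$ exceeds $1$, then $\sum_i\psi(x_i)>1/2$, and \eqref{eq:chernoff} proves the second.
\end{proof}

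We use the following coupling \cite[Lemma 6]{AA}. Suppose that $0\le p_j^\pm\le1/3$ and $p_j^++p_j^-\ge1/3$ for $j=1,2,3$. Then one can sample, in a constant number of operations, $\delta\in\{-1,0,1\}^3$ with $\Prob(\delta_j=\pm1)=p_j^\pm$ and $\delta_1+\delta_2+\delta_3\in\{-1,1\}$ surely.

\begin{lemma}\label{lem:sign}
There is a randomized rule that assigns a sign $\sigma_t$ to each vector $g_t\in[-1,1]^m$ on arrival, such that for every fixed sequence $(g_t)$ and every $t$,
\[
\Prob\Big(\Big\|\sum_{s\le t}\sigma_sg_s\Big\|_\infty>6R\Big)\le3(t+2)e^{-k}.
\]
\end{lemma}

\begin{proof}
Keep three points $G_1,G_2,G_3$, initially drawn from $f$. When $g$ arrives, replace $G_j$ by $G_j+\delta_jg$, where $\delta_j\in\{-1,0,1\}$ and, conditionally on the past,
\[
\Prob(\delta_j=\pm1)=p_j^\pm=\tfrac13\min\{1,f(G_j\pm g)/f(G_j)\}.
\]
This kernel is reversible for $f$. Each $G_j$ therefore keeps the law $f$, however the three moves are coupled. If $p_j^++p_j^-\ge1/3$ for all $j$, use the coupling above and output $\sigma=\delta_1+\delta_2+\delta_3$. Otherwise move the points independently and output $1$.

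If the second difference of $\Phi$ at $G_j$ is at most $2\ln2$, the two ratios $f(G_j\pm g)/f(G_j)$ have product at least $1/4$. Their sum is then at least $1$, and $p_j^++p_j^-\ge1/3$. By Lemma \ref{lem:density}, the coupling is used at all of the first $t$ steps, except with probability $3te^{-k}$. In that case $\sum_{s\le t}\sigma_sg_s$ is the sum of the three displacements. The six initial and final points have norm at most $R$, except with probability $6e^{-k}$.
\end{proof}

\subsection{Non-anticipative rounding}
From now on $m=n+1$. For $w_\nu=(\bar u_\nu,\bar c_\nu)$, let $z(w_\nu)=(\bar u_\nu,2\bar c_\nu/M-1)\in[-1,1]^m$. The error of a policy $\hat w$ with respect to a relaxed policy $w$ is
\[
e_\nu=\sum_{\nu'\preceq\nu}\big(z(\hat w_{\nu'})-z(w_{\nu'})\big).
\]
If $\|e_\nu\|_\infty\le L$ along a scenario, then on that scenario the states of charge differ by at most $\Delta L$ and the total costs by at most $M\Delta L/2$. Put
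\[
L_0=\Big\lceil\sqrt{2T\ln(2n+2)}\Big\rceil,\qquad
L(s)=\Big\lceil C_0\sqrt{n+\ln(n+1)\ln s}\Big\rceil,
\]
and $L_*=\min\{L_0,L(N)\}$. The constant $C_0\ge1$ is fixed in the next proof.

\begin{algorithm}[h!]
\caption{Rounding at node $\nu$}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} a convex combination $z(w_\nu)=\sum_{j=1}^{m+1}\gamma_jz_j$ with $z_j\in z(\K_\nu)$; the states of $B$ independent copies of the rule of Lemma \ref{lem:sign}, inherited from $\nu^-$.
\STATE Choose integers $b_j\ge0$ with $\sum_jb_j=2^B$ and $|b_j-2^B\gamma_j|<1$.
\FOR{$l=B,B-1,\dots,1$}
\STATE Pair the indices $j$ for which $b_j$ is odd.
\FOR{each pair $(j,j')$}
\STATE Give $(z_j-z_{j'})/2$ to rule $l$ and receive a sign $\sigma$.
\STATE $b_j\leftarrow b_j+\sigma$, \ $b_{j'}\leftarrow b_{j'}-\sigma$.
\ENDFOR
\STATE Divide all $b_j$ by $2$.
\ENDFOR
\STATE \textbf{Output:} the operating point of the only index with $b_j=1$.
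\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:round}
Let $w$ be a relaxed policy.
\begin{enumerate}
\item[(i)] Some policy satisfies $\|e_\nu\|_\infty\le L_0$ for all $\nu$.
\item[(ii)] For each $s\ge T$, some random policy satisfies $\Prob(\|e_\nu\|_\infty>L(s))\le s^{-2}$ for all $\nu$.
\item[(iii)] Some policy satisfies $\|e_\nu\|_\infty\le L_*$ for all $\nu$.
\end{enumerate}
In (i) and (ii), the decision at $\nu$ uses only decompositions of the $w_{\nu'}$, $\nu'\preceq\nu$, into points of $\K_{\nu'}$.
\end{proposition}

\begin{proof}
(i) Let $\beta=\sqrt{2\ln(2m)/T}$. Among the points in the decomposition of $w_\nu$, choose one that minimizes $\sum_i\cosh(\beta e_{\nu,i})$. If the point were drawn according to its weight, each coordinate of $e_\nu-e_{\nu^-}$ would be centered and confined to an interval of length $2$. By Hoeffding's lemma, the minimum is at most $e^{\beta^2/2}$ times the value at the parent. Hence $e^{\beta\|e_\nu\|_\infty}\le2m\,e^{T\beta^2/2}$, which is the claim.

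(ii) Fix decompositions with $m+1$ points by Carath\'eodory's theorem, and run Algorithm \ref{alg:round} with $B=\lceil\log_2((m+1)T)\rceil$. At the start of level $l$ the $b_j$ sum to $2^l$, so an even number of them are odd and the algorithm is well defined.

Consider the path to a node $\nu$. Line 2 causes a total error of at most $T(m+1)2^{-B}\le1$. At level $l$, a vector $g$ with sign $\sigma$ moves the barycenter $2^{-l}\sum_jb_jz_j$ by $2^{1-l}\sigma g$. Rule $l$ receives at most $mT$ vectors along the path, and these depend only on the rules $l'>l$. Conditionally on those rules, Lemma \ref{lem:sign} applies. Except with probability $3B(mT+2)e^{-k}$, we obtain
\[
\|e_\nu\|_\infty\le1+\sum_{l=1}^B2^{1-l}\,6R\le1+12R .
\]
Take $k=\ln(3B(mT+2)s^2)=O(\ln m+\ln s)$. Since $\ln^2m=O(m)$, we have $1+12R\le L(s)$ for a suitable $C_0$.

(iii) With $s=N$, the policy of (ii) meets the bound $L(N)$ at all nodes simultaneously with probability at least $1/2$. Take the better of such a realization and the policy of (i).
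\end{proof}

\subsection{A priori bounds on the gap}

\begin{theorem}[Vanishing gap]\label{th:gap}
The following hold for every network and every scenario tree.
\begin{enumerate}
\item[(a)] If $(\Pc)$ is feasible, some policy has margin $-\Delta L_*$ and cost at most $\val(\Pc)+M\Delta L_*/2$.
\item[(b)] Under (H.Mar), if $\Delta L_*\le d$, then $(P)$ is feasible and
\[
\val(P)-\val(\Pc)\le\frac{2MH}{d}\,\Delta L_* .
\]
\item[(c)] Under (H.Mar) and (H.Rec),
\[
\val(P)-\val(\Pc)\le\frac{3MH}{d}\,\Delta L(T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Proposition \ref{prop:round}(iii) to an optimal solution of $(\Pc)$.

(b) By Lemma \ref{lem:margin}, some relaxed policy has margin $\Delta L_*$ and cost at most $\val(\Pc)+MH\Delta L_*/d$. Rounding it gives a feasible policy and adds at most $M\Delta L_*/2$ to the cost. Conclude with $d\le H$.

(c) Write $L=L(T)$. By (H.Rec), $(P)$ is feasible and the gap is at most $MH$, so we may assume $\Delta L\le d$. Take a relaxed policy $w$ with margin $\Delta L$ and $J(w)\le\val(\Pc)+MH\Delta L/d$. Round it by Proposition \ref{prop:round}(ii) with $s=T$. Follow the rounded decisions as long as they keep the state in its box. From the first node where they would not, use the decisions provided by (H.Rec).

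Every realization of this random policy is feasible for $(P)$. On a given scenario, all errors are at most $L$ with probability at least $1-1/T$, and then no switch occurs. Otherwise the scenario costs at most $MH$. The average cost is therefore at most $J(w)+M\Delta L/2+M\Delta$, and some realization does no worse.
\end{proof}

Consider now a stage-wise convex relaxation $(\hat P)$, such as the SOC relaxation, and let $\hat\Gamma_\nu\le\Gamma_\nu$ be its static values.

\begin{corollary}[From static to multistage gaps]\label{cor:soc}
Under (H.Mar) and (H.Rec),
\[
\val(P)-\val(\hat P)\le\Delta\sum_\nu\pi_\nu\big(\Gamma_\nu-\hat\Gamma_\nu\big)(\lambda_\nu^\star)+\frac{3MH}{d}\,\Delta L(T).
\]
\end{corollary}
\begin{proof}
By weak duality, $\val(\hat P)$ is at least $\mathcal D(\lambda^\star)$ minus the first term on the right. Since $\mathcal D(\lambda^\star)=\val(\Pc)$, Theorem \ref{th:gap}(c) applies.
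\end{proof}

\section{Computing near-optimal policies}\label{sec:algo}

\subsection{Radial networks}\label{sec:radial}
\begin{enumerate}
\item[\textbf{(H.Rad)}] The network is radial. Each bus and each line carries a bounded number of variables, each ranging over a bounded interval or a listed finite set. Each limit and each rate involves one bus, or one line and its end voltages, and $c_\nu$ is a sum of such terms. All these functions, and the terms of \eqref{eq:line}--\eqref{eq:bus}, can be evaluated exactly in polynomial time at rational points. They are $\Lambda$-Lipschitz once the intervals are rescaled to $[-1,1]$.
\end{enumerate}
Exact feasibility is NP-hard to decide even for one stage \cite{LGV}. As in \cite{BM}, we therefore allow a tolerance. A point is \emph{$\varepsilon$-feasible} if its variables lie in their ranges and it violates each constraint of $\Y_\nu$ by at most $\varepsilon$. In this subsection, the bounds $\|u_\nu\|_\infty\le1$ and $0\le c_\nu\le M$ are assumed on all such points. An \emph{$\varepsilon$-solution} is a choice of $\varepsilon$-feasible points whose states of charge satisfy their bounds exactly at every node.

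\begin{theorem}[Polynomial-time scheme]\label{th:radial}
Assume (H.Mar) and (H.Rad), and let $\varepsilon>0$ satisfy $\Delta L_*+\varepsilon H\le d$. A randomized algorithm returns a number $\ell\le\val(P)$ and an $\varepsilon$-solution of cost at most
\[
\ell+\frac{2MH}{d}\,(\Delta L_*+\varepsilon H).
\]
Its expected running time is polynomial in the size of the instance, tree included, in $\Lambda$ and in $1/\varepsilon$.
\end{theorem}

\begin{proof}
\emph{Discretization.} Compute each sum in \eqref{eq:bus} through auxiliary partial sums, and group the variables into bags as follows. A line gives one bag, with its variables and its end voltages. A bus $i$ gives a chain of bags, one per incident line, each containing $V_i$, the flow $S_{ij}$ and two consecutive partial sums. The chain ends with a bag containing the last partial sum and all variables of the bus. Join each line bag to the two corresponding chain bags. Since the network is radial, the bags form a tree. They have bounded size, each constraint involves one bag, and the bags containing a given variable are connected.

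Put the continuous variables on a grid. Let $\mathcal F_\nu$ be the set of grid points that satisfy the constraints of every bag within a tolerance $\varepsilon'$. We can take $\varepsilon'$, and then the mesh, inverse polynomial, so that:
\begin{itemize}
\item every point of $\mathcal F_\nu$ is $\varepsilon$-feasible;
\item rounding a point of $\Y_\nu$ to the grid gives a point of $\mathcal F_\nu$, and changes $u_\nu$ and $c_\nu/M$ by at most $\varepsilon$ in each coordinate.
\end{itemize}

\emph{Linear program.} For each $\nu$ and each bag, introduce a probability vector on the admissible grid values of that bag. Require adjacent bags to have equal marginals on their common variables. This defines a polytope of polynomial size, on which mean rates and mean costs are linear. It contains the marginals of every distribution on $\mathcal F_\nu$.

Conversely, take a point of the polytope. Walking through the tree of bags, consistency lets us choose a point of $\mathcal F_\nu$ with positive mass in every bag. Subtract the smallest of these masses from each of them. Consistency is preserved and one entry vanishes. Repeating this step yields in polynomial time a distribution on $\mathcal F_\nu$ with the given marginals. Gaussian elimination reduces its support to $n+2$ points without changing the mean of $(u_\nu,c_\nu)$. Hence the least cost $\mathrm{LP}(\mu)$ of a relaxed policy with margin $\mu$, for the sets $\mathcal F_\nu$, is computable in polynomial time, together with decompositions.

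\emph{Bounds.} Rounding to the grid moves the states of a relaxed policy by at most $\varepsilon H$ and its cost by at most $\varepsilon MH$. Thus
\[
\ell:=\mathrm{LP}(-\varepsilon H)-\varepsilon MH\le\val(\Pc)\le\val(P),
\]
and the margin $d-\varepsilon H$ is attainable on the grid. Lemma \ref{lem:margin} gives
\[
\mathrm{LP}(\Delta L_*)\le\ell+\varepsilon MH+MH(\Delta L_*+\varepsilon H)/d .
\]
Apply Proposition \ref{prop:round}(iii), for the sets $\mathcal F_\nu$, to an optimal solution of this program. The result is an $\varepsilon$-solution, and the cost increases by at most $M\Delta L_*/2$. The bound follows from $d\le H$.

\emph{Cost of the rounding.} To sample from $f$, draw from $Q$ and accept with probability $e^{-\Phi_0}$. This takes at most $e^{2k}$ trials on average, and $e^k$ is polynomial in $n$ and $N$. In finite precision, use that $\Phi$ is Lipschitz: replace $f$ by a rational approximation that is constant on the cells of a fine lattice containing the vectors to be signed. The slack between $1$ and $2\ln2$ in the proof of Lemma \ref{lem:sign} absorbs this change. Each run succeeds with probability bounded away from zero. We check its output exactly and repeat until success.
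\end{proof}

\subsection{Dispensing with the scenario tree}\label{sec:notree}
If the noise branches at every stage, $N$ is exponential in $T$. We now access the problem only through a \emph{simulator}, which draws a scenario conditionally on a given history, a \emph{solver} for \eqref{eq:static}, and a rule providing the decisions in (H.Rec).

\begin{theorem}[No scenario tree]\label{th:notree}
Assume (H.Mar) and (H.Rec), with the same box at all nodes. Let $\varepsilon\in(0,1)$ satisfy $\Delta L_0\le\varepsilon d/8$. There is a randomized policy, always feasible for $(P)$, with expected cost at most $\val(\Pc)+6\varepsilon MH$. At each stage it calls the simulator and the solver at most
\[
\exp\Big(C_1\,\frac{H^2}{d^2\varepsilon^{3}}\,\ln^3\frac{2nH}{\varepsilon d}\Big)
\]
times, independently of $T$ and of the law of the noise.
\end{theorem}

\begin{proof}
Rescale so that $H=M=1$, and let $\eta=\varepsilon d/4$.

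\emph{A smooth penalty.} Choose at most $3/\eta$ stages as checkpoints, so that every stage is within time $\eta/2$ of one of them. For a relaxed policy $w$ and a scenario, let $Z(w)\in\R^r$, with $r\le6n/\eta$, list the numbers $X_i-\overline X_i+2\eta$ and $\underline X_i+2\eta-X_i$ at the checkpoints. Writing $\bar u_t$ for the rate at stage $t$ of the scenario,
\begin{equation}\label{eq:Z}
Z(w)=Z^0+\frac1T\sum_{t=1}^TA_t\bar u_t,
\end{equation}
where $Z^0$ and the matrices $A_t$ are fixed and $\|A_tu\|_\infty\le\|u\|_\infty$. Put
\[
\beta=\frac1{2\eta}\ln\frac{6n}{\eta\varepsilon},\qquad
\Psi(Z)=\ln\Big(1+\sum_je^{\beta Z_j}\Big),\qquad
F(w)=J(w)+\E\,\Psi(Z(w)).
\]
The function $\Psi$ is convex, with $\|\nabla\Psi\|_1\le\beta$ and $\|\nabla\Psi(Z)-\nabla\Psi(Z')\|_1\le\beta^2\|Z-Z'\|_\infty$. Lemma \ref{lem:margin} gives $w^\star$ with margin $4\eta$ and cost at most $\val(\Pc)+\varepsilon$. Since $Z(w^\star)\le-2\eta$,
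\begin{equation}\label{eq:comp}
F(w^\star)\le\val(\Pc)+2\varepsilon .
\end{equation}

\emph{From $F$ to a feasible policy.} Round any relaxed policy $w$ by Proposition \ref{prop:round}(i), and switch to the recourse rule as in the proof of Theorem \ref{th:gap}(c). On a scenario with $\max_jZ_j\le\eta$, the relaxed states keep a margin $\eta/2\ge\Delta L_0$ at all stages. No switch occurs, and the cost increases by at most $\varepsilon$. On any other scenario, the cost is at most $1\le\beta\eta\le\Psi(Z)$. The resulting policy is thus feasible and costs at most $F(w)+\varepsilon$.

\emph{Minimizing $F$.} The derivative of $F$ at $w$ in a direction $(u',c')$ is $\Delta\sum_\nu\pi_\nu(c'_\nu+\lambda_\nu\cdot u'_\nu)$. Here $\Delta\sum_\nu\pi_\nu=1$ and, for $\nu$ at stage $t$,
\[
\lambda_\nu=A_t^\top\,\E[\nabla\Psi(Z(w))\mid\nu].
\]
To estimate $\lambda_\nu$, simulate $S$ scenarios through $\nu$. On each of them, replace the average in \eqref{eq:Z} by an average over $S$ independent uniform stages. Evaluate $A_t^\top\nabla\Psi$ at the resulting vectors, and let $\hat\lambda_\nu$ be the mean. A variance bound shows that sampling the stages changes $Z$ by at most $\sqrt{r/S}$ in expected sup-norm. Likewise, sampling the scenarios causes an expected $\ell_1$ error of at most $\beta\sqrt{r/S}$. Hence $\E\|\hat\lambda_\nu-\lambda_\nu\|_1\le\varepsilon$ for $S=\lceil r(\beta+\beta^2)^2/\varepsilon^2\rceil$.

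Let $w^0$ solve \eqref{eq:static} at price zero. Given $w^k$, let $\zeta^k_\nu\in\K_\nu$ solve \eqref{eq:static} at the price $\hat\lambda_\nu$ estimated for $w^k$, with independent samples for each pair $(k,\nu)$. Set
\[
w^{k+1}=(1-\gamma_k)w^k+\gamma_k\zeta^k,\qquad\gamma_k=\frac2{k+2}.
\]
For the exact price, $\zeta^k_\nu$ is suboptimal by at most $2\|\hat\lambda_\nu-\lambda_\nu\|_1$. Also $\|Z(\zeta^k)-Z(w^k)\|_\infty\le2$. By smoothness and convexity, $h_k=\E F(w^k)-F(w^\star)-2\varepsilon$ satisfies
\[
h_{k+1}\le(1-\gamma_k)h_k+2\beta^2\gamma_k^2 .
\]
Induction gives $h_k\le8\beta^2/(k+2)$ for $k\ge1$. With $K=\lceil8\beta^2/\varepsilon\rceil$, \eqref{eq:comp} yields $\E F(w^K)\le\val(\Pc)+5\varepsilon$. This proves the bound on the cost.

\emph{Evaluation on demand.} The rounding needs $w^K$ only along the observed scenario, where it is a known convex combination of $\zeta^0_\nu,\dots,\zeta^{K-1}_\nu$. Draw the samples of $(k,\nu)$ when they are first needed, and store them. This does not change the law of the policy. Evaluating $w^{k+1}$ at one node takes $S+1$ calls and $S^2+1$ evaluations of $w^k$. Evaluating $w^K$ therefore takes at most $(3S^2)^K$ calls, which is within the stated bound.
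\end{proof}

\begin{remark}
Under (H.Rad), dynamic programming over the bags solves \eqref{eq:static} on $\mathcal F_\nu$ in polynomial time. If idling is always feasible, $X_{\rm init}$ is interior and zero battery power lies on the grid, the sets $\mathcal F_\nu$ satisfy (H.Mar) and (H.Rec). For fixed $\varepsilon$ and $H/d$, Theorem \ref{th:notree} applied to these sets then runs in time polynomial in $T$ and quasi-polynomial in the size of the network.
\end{remark}

\section{Discussion on applicability to real-world distribution networks}\label{sec:disc}

\subsection{Voltage regulation devices and unbalanced networks}
Controllable transformers, switched capacitors and mutual coupling between phases are part of \eqref{eq:line}--\eqref{eq:bus}. The three settings left open in \cite{GAG} are thus covered, with $(\Pc)$ in place of the SOC relaxation. The costs need be neither convex nor monotone, so negative prices are allowed. Simultaneous charging and discharging can be excluded by describing each battery through one signed power. Theorems \ref{th:gap} and \ref{th:notree} also apply to meshed networks.

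\subsection{Limits of the results}
The gap is small, but in general not zero, and the bounds are asymptotic. The constant $C_0$ and the degree of the polynomial in Theorem \ref{th:radial} are large, the bound of Theorem \ref{th:notree} is exponential in $1/\varepsilon$, and we report no numerical experiments.

Storage must be the only link between stages. Ramping limits and limits on the number of tap operations are not covered, so $\Delta$ cannot be shorter than the switching time of the controlled devices. Finally, the exact periodicity constraint in the case studies of \cite{GAG} is incompatible with (H.Mar). For it, only Theorem \ref{th:gap}(a) applies.

\section{Case studies: worst-case networks}\label{sec:cases}

\subsection{Network topology}
Consider a single-phase network with a slack bus $0$, a hub $h$, and $n$ leaves attached to the hub. Write $v_i=|V_i|^2$, with $v_0=1$. All lines are lossless. The leaf lines have reactance $x=1/10$, and the line from the hub to the slack bus has reactance $x/n$. If a line of reactance $x$ takes in the power $p+\mathbf iq$ at its end $i$, then
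\begin{equation}\label{eq:drop}
V_jV_i^*=v_i-xq-\mathbf ixp,\qquad v_iv_j=(v_i-xq)^2+x^2p^2 .
\end{equation}

The hub has limits $1+x^2\le v_h\le1+9x^2$ and a reactive compensator. The range of the compensator, the slack limits and the line limits are large enough not to matter. Leaf $i$ has a lossless battery that absorbs the power $u_i\in[-1,1]$. The data at a node are specified by a vector $a\in\R^n$ with $0.95\le|a_i|\le1$. Leaf $i$ has the voltage set-point $v_i=a_i^2$ and the exogenous injection
\[
-s_i^d=-2a_i+\mathbf i\,(a_i^2-|a_i|)/x .
\]

\begin{lemma}\label{lem:gadget}
The feasible pairs $(u,v_h)$ are exactly $u=\theta a$, $v_h=1+x^2(2+\theta)^2$, with $\theta\in[-1,1]$.
\end{lemma}
\begin{proof}
At leaf $i$ we have $v_i-xq_i=|a_i|$ and $p_i=-2a_i-u_i$. So \eqref{eq:drop} reads $v_h=1+x^2(2+u_i/a_i)^2$. Since $|u_i/a_i|<2$, all these ratios equal one number $\theta$, and the hub limits give $|\theta|\le1$.

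Conversely, for such $\theta$ the active flow $p$ from the hub to the slack bus satisfies $|xp/n|\le0.3<\sqrt{v_h}$. The second equation in \eqref{eq:drop} for that line can therefore be solved for the reactive flow, which the compensator provides. The first equation then determines the phases.
\end{proof}

We use two kinds of stages, both with affine costs.
\begin{itemize}
\item In a \emph{charging} stage, $a=(1,\dots,1)$ and $c=1-u_1=1-\theta$.
\item In a \emph{balancing} stage, $a$ is arbitrary and $c=5+4u_1/a_1-(v_h-1)/x^2=1-\theta^2$.
\end{itemize}
There are $T_c=\lfloor T/2\rfloor$ charging stages and $T_b=T-T_c$ balancing stages. Each state starts at $0$, which stands for half charge, and must stay in $[-T_c\Delta,T_c\Delta]$. Idling is feasible, so (H.Mar) and (H.Rec) hold, with $M=2$ and $d=T_c\Delta\ge H/3$. Moreover $\val(\Pc)=0$: take $\theta=1$ when charging, and mix $\theta=\pm1$ equally when balancing.

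\begin{remark}
The SOC gap does not vanish on this network. In a balancing stage, start from $\theta=1$ and divide all active flows by $3$, keeping squared voltages, squared currents and reactive flows unchanged. This point is SOC-feasible, with $u=-a$ and cost $-8$. Its midpoint with $\theta=1$ has $u=0$ and cost $-4$. The SOC gap is thus at least $2H$ for every $T$.
\end{remark}

\subsection{First use case: the bounds on the gap are attained}

\begin{theorem}[Sharpness]\label{th:sharp}
There is $c_0>0$ such that, for all $n\ge10$ and $T\ge n$, the following single-phase radial instances exist, with $M=2$ and $d\ge H/3$.
\begin{enumerate}
\item[(a)] One satisfies (H.Mar) and (H.Rec), and has gap at least $c_0\Delta L(T)$.
\item[(b)] For each $N_0\ge T^2$, one satisfies (H.Mar), has at most $N_0$ nodes, and has gap at least $c_0\Delta\min\{L_0,L(N_0)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
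Put the charging stages first, without branching. Let $r=4^\rho$ be the largest power of $4$ with $2r+2\le n$, so that $\rho\ge1$ and $r\ge n/10$. We specify balancing stage $t$ by a vector $g_t\in[-1,1]^r$, which is zero unless stated otherwise. The coordinates of $a$ are the $2r+2$ numbers $\pm39/40$ and $\pm(39+g_{t,j})/40$, completed by copies of $39/40$.

Take a feasible policy, and let $\Delta\mu$ be its charging cost. After charging, every battery is at distance $\Delta\mu$ from its upper bound. The partial sums over balancing stages therefore satisfy $|39\sum\theta_s|\le40\mu$ and $|\sum\theta_s(39+g_{s,j})|\le40\mu$. Hence
\begin{equation}\label{eq:mu}
\Big\|\sum_{s\le t}\theta_sg_s\Big\|_\infty\le80\mu\qquad\text{for all }t .
\end{equation}
Let $\sigma_s\in\{-1,1\}$ be the sign of $\theta_s$, with $\sigma_s=1$ if $\theta_s=0$. Since $|\sigma_s-\theta_s|\le1-\theta_s^2$, the cost of each scenario is
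\begin{equation}\label{eq:cost}
\Delta\Big(\mu+\sum_s(1-\theta_s^2)\Big)\ge\frac\Delta{80}\max_t\Big\|\sum_{s\le t}\sigma_sg_s\Big\|_\infty .
\end{equation}

\emph{The term $\sqrt n$.} Let $g_1,\dots,g_r$ be the columns of a Hadamard matrix, which is possible because $r\le T_b$. Every signed sum of them has Euclidean norm $r$, hence sup-norm at least $\sqrt r$. This deterministic instance has gap at least $\Delta\sqrt r/80$.

\emph{An adaptive strategy.} Let $K\ge\rho$ be an integer and $l=\lfloor K/\rho\rfloor$. We choose $k=\rho l$ vectors, each as a function of the earlier signs, in $\rho$ rounds of $l$ steps. Initially all coordinates are active. At the start of a round, split the active coordinates into four equal groups. At each step, choose a unit vector $(\alpha_1,\alpha_2)\in\R^2$ orthogonal to the signed sum of the unit vectors already used in this round. Let $g$ equal $\alpha_1,-\alpha_1,\alpha_2,-\alpha_2$ on the four groups, and $0$ elsewhere.

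After $l$ steps the planar sum has length $\sqrt l$. One group has thus gained at least $\sqrt{l/2}$, and it becomes the active set. Whatever the signs, after all rounds
\begin{equation}\label{eq:adv}
\Big\|\sum_{s\le k}\sigma_sg_s\Big\|_\infty\ge\rho\sqrt{l/2}\ge\tfrac12\sqrt{K\rho}.
\end{equation}

A \emph{block} consists of $k$ balancing stages. After each of the first $k-1$, the tree branches on a fair random sign. The vectors follow the strategy above, applied to these random signs. By non-anticipativity, the random signs coincide with $\sigma_1,\dots,\sigma_{k-1}$ with probability $2^{1-k}$, conditionally on the past. In that event \eqref{eq:adv} holds for the block.

(a) Let $K=\lfloor\frac12\log_2T_b\rfloor$. If $K<\rho$, then $L(T)=O(\sqrt n)$ and the Hadamard instance suffices. Otherwise use $2^k$ consecutive blocks, which fit because $k2^k\le4^K\le T_b$. With probability at least $1/2$, some block satisfies \eqref{eq:adv}. The partial sum at its start or at its end then has norm at least $\frac14\sqrt{K\rho}$. By \eqref{eq:cost}, the gap is at least $\Delta\sqrt{K\rho}/640$. Since $L(T)=O(\sqrt r+\sqrt{K\rho})$, the worse of this instance and the Hadamard instance proves (a).

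(b) Let $K=\min\{T_b,\lfloor\log_2(N_0/T)\rfloor\}$. Then $\min\{L_0,L(N_0)\}=O(\sqrt r+\sqrt{K\rho})$, and we may again assume $K\ge\rho$. Replace the line from the hub to the slack bus by an ideal transformer with two positions, giving $v_h\in\{1+x^2,1+9x^2\}$. Now $\theta\in\{-1,1\}$, while (H.Mar) and $\val(\Pc)=0$ still hold. Use one block, so that the tree has at most $2^KT\le N_0$ nodes. Some scenario satisfies \eqref{eq:adv}, and $\mu$ is common to all scenarios. By \eqref{eq:mu}, the cost is at least $\Delta\sqrt{K\rho}/160$. Conclude as in (a).
\end{proof}

\subsection{Second use case: no efficient method does better}
We use the following theorem of Charikar, Newman and Nikolov \cite{CNN}. There is $c'>0$ such that, given $A\in\{0,1\}^{r\times k}$ with $r=O(k)$, it is NP-hard to distinguish whether $\min_{\sigma\in\{-1,1\}^k}\|A\sigma\|_\infty$ is zero or at least $c'\sqrt k$.

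\begin{theorem}[Hardness]\label{th:hard}
Consider deterministic single-phase instances with time-independent limits and $T\le 2n$, which satisfy (H.Mar), (H.Rec) and (H.Rad) with $M=O(1)$, $d=H/2$ and $\Lambda$ polynomial in $n$. For some $c_1>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $\val(P)=0$;
\item[(ii)] every $(1/T)$-solution, and so every feasible policy, costs at least $c_1\Delta\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $k$ is large and, repeating rows, that $r\ge k$. Append $k$ zero columns to $A$, and let $n=2r+2$ and $T=4k$. The first $2k$ stages are balancing stages. At stage $t$, the coordinates of $a$ are $\pm1$ and $\pm(2A_{jt}-1)$ for $1\le j\le r$. The last $2k$ stages are charging stages. All voltage set-points equal $1$.

Suppose that $A\sigma=0$ for the original matrix. Take $\theta=(\sigma,-\sigma)$ in the balancing stages. The states remain within their bounds and return to $0$. Then take $\theta=1$. This policy is feasible and costs $0$.

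Suppose now that the discrepancy is at least $c'\sqrt k$, and take a $(1/T)$-solution. At each stage let $\theta=u_1/a_1\in[-1,1]$. All quantities on a leaf line are bounded by absolute constants, so \eqref{eq:drop} gives $v_h=1+x^2(2+u_i/a_i)^2+O(1/T)$. Since $2+u_i/a_i\ge1$, we get $u_i=\theta a_i+O(1/T)$. The stage costs equal $1-\theta^2$ or $1-\theta$, up to $O(1/T)$.

Let $\mu=\sum(1-\theta_t)$ over the charging stages. The final upper bounds on the states give, for the sums over balancing stages,
\[
\Big|\sum_t\theta_t\Big|\le\mu+O(1),\qquad\Big|\sum_t\theta_t(2A_{jt}-1)\Big|\le\mu+O(1).
\]
Hence $\|A\theta\|_\infty\le\mu+O(1)$. Replacing $\theta$ by its signs as in \eqref{eq:cost}, we find that the cost is at least $\Delta(c'\sqrt k-O(1))$. Finally, $n=O(k)$.
\end{proof}

On these instances, Theorem \ref{th:radial} with $\varepsilon=1/T$ has error $O(\Delta\sqrt n)$. This guarantee is therefore optimal up to a constant factor among randomized polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

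\section{Conclusion}
Pricing stored energy splits the multistage stochastic AC OPF problem into static problems. The resulting gap vanishes with the time step on every network, and we have determined its worst-case order. On radial networks this gives a polynomial-time scheme with a global certificate, whose leading error term cannot be improved under standard complexity assumptions. With a simulator, near-optimal policies can be computed without the scenario tree. Two questions remain open: how to include limits on the number of switching operations, and whether the dependence on $n$ in Theorem \ref{th:notree} can be made polynomial.

\end{document}
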